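# When a Source Model Is Worth More Than Its Noisy Labels: Bayes-Optimal Adaptation for Gaussian Classes with Comparable Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-free domain adaptation (SFDA) is often treated as learning with label noise (LLN): a source model labels the target data, and the learner tries to undo its mistakes. Yi et al. (2023) showed that this noise is unbounded. We ask when it can be removed entirely.

We consider $K$ unknown Gaussian classes in $\mathbb R^d$, with weights at least $w$, covariances within a factor $\kappa$ of one another, and Mahalanobis distances at most $\Delta$. The source model is any function that predicts each label more often, by a margin $\gamma$, on its own class than on any other class. We prove that unlabeled samples and black-box evaluations of this model suffice to come within $\epsilon$ of the Bayes error in time $d^{O(1)}(\kappa\log\Delta/w\gamma\epsilon)^{c_K}$. The exponent of $d$ does not depend on $K$, and no further separation is assumed.

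In contrast, statistical query algorithms that see only pseudo-labeled data need tolerance $d^{-\Omega(K)}$ or $e^{\Omega(\sqrt d)}$ queries. For a shared covariance and logarithmic separation, we also show that pseudo-labels of precision $\alpha$ allow the classes to be recovered with dimension exponent $O(\log(2/\alpha))$, matching the statistical query lower bound.

## 1 Introduction

A classifier trained in one domain usually loses accuracy in another. SFDA asks us to repair it with unlabeled target data and no source data. Popular methods label the target data with the source model and then refine these pseudo-labels using clusters or neighbors (Liang et al., 2020; Yang et al., 2021).

Yi et al. (2023) proposed to analyze this procedure as an LLN problem. They observed that the noise is *unbounded*, because a source model can be wrong throughout a region of the input space. They showed that standard robust losses fail under such noise. They also studied how early training helps, for two spherical Gaussian classes and one flipping rule. This leaves a basic question: **can every better-than-chance source model be efficiently adapted to the Bayes classifier, whatever the pattern of its errors?**

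We study this question for many Gaussian classes with unknown covariances. One could ignore the source model and fit a mixture to the unlabeled data. However, general algorithms for that problem have a dimension exponent that grows with $K$ (Moitra & Valiant, 2010; Bakshi et al., 2022), and statistical query (SQ) algorithms cannot avoid this growth (Diakonikolas et al., 2017). The issue is therefore whether a weak source model removes this barrier.

In this paper, we show that its labels need not remove the barrier, while the model itself does when the class covariances are comparable. The LLN formulation leaves out a resource: in SFDA, the annotator is a function that can be evaluated at new points. Its answers on perturbed and mixed target samples reveal a statistic that tells the classes apart. The unlabeled data then determine the classes, so none of the source model's errors are inherited.

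Our contributions are as follows. (1) We prove an SQ lower bound for learning from pseudo-labels, on instances where class-conditional noise with the same confusion matrix is easy to remove (Section 3). (2) For Gaussian classes with comparable covariances, we adapt any better-than-chance source model to the Bayes classifier, with an absolute exponent of $d$ (Section 4). This is our main result. (3) For well-separated classes with a shared covariance, we give an algorithm that uses pseudo-labels alone and matches the SQ exponent up to a constant factor (Section 5).

## 2 Related work

**Source-free domain adaptation and self-training.** Frei et al. (2022) prove that self-training reaches near-Bayes error in symmetric binary mixtures, starting from a linear pseudo-labeler with sufficiently small error. Wei et al. (2021) obtain denoising guarantees under an expansion assumption, for global minimizers of a consistency objective. We allow an arbitrary measurable source model with an arbitrarily small advantage, and we bound the running time.

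**Learning with label noise.** Early learning in Gaussian mixtures with random label noise is analyzed by Liu et al. (2020) and Buna et al. (2026). The closest work on queries is Diakonikolas et al. (2024). They use outer products of smoothed gradients to speed up agnostic learning under the standard Gaussian distribution, and we borrow this device. Their goal is to fit the noisy labels under a known distribution. Ours is to recover the clean classes of an unknown distribution, on which smoothing can destroy the signal in the labels.

**Gaussian mixtures.** Chen & Zhang (2021) and Bing et al. (2025) analyze local refinement from a good initialization under separation. For separated components with a shared covariance, the dimension exponent can be made polylogarithmic in $1/w$ (Buhai & Steurer, 2023; Anderson et al., 2024). To our knowledge, no earlier result makes it an absolute constant using a weak classifier.

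Our proofs use several ideas from this literature: recursive splitting (Moitra & Valiant, 2010), partial clustering in Frobenius norm (Bakshi et al., 2022), algebraic finiteness for moments (Belkin & Sinha, 2010), and Hermite generating functions (Liu & Moitra, 2021). Our lower bound adds a source model to the mixtures of Diakonikolas et al. (2017).

## 3 Label Noise From a Source Model

The target label satisfies $\Pr[y=j]=w_j\ge w$ for $j\in[K]$, where $K\ge2$. Given $y=j$, the input has distribution $P_j=\mathcal N(\mu_j,\Sigma_j)$ with $\Sigma_j\succ0$. For numbers $\kappa\ge1$ and $\Delta\ge3$, we assume

$$\Sigma_i\preceq\kappa\Sigma_j,\qquad \|\Sigma_j^{-1/2}(\mu_i-\mu_j)\|\le\Delta\qquad\text{for all }i,j.\tag{1}$$

The Gaussian model of Yi et al. has $K=2$ and $\kappa=1$.

The source model is a measurable map $f:\mathbb R^d\to[K]$, with confusion matrix $C_{il}=P_i(f=l)$. We call it *$\gamma$-informative* if

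$$C_{jj}\ge C_{ij}+\gamma\qquad\text{for all }i\ne j.\tag{2}$$

This is what we mean by better than chance. For $K=2$, it says that the balanced accuracy is at least $(1+\gamma)/2$. We assume nothing else about the source domain or the shift.

**Class-conditional noise:** Suppose that the noisy label $\tilde y$ is drawn from row $y$ of

$$C=\gamma I+\tfrac{1-\gamma}{K}\mathbf 1\mathbf 1^\top,\tag{3}$$

independently of $x$ given $y$. Then every integrable $\psi$ satisfies

$$\mathbb E[\psi(x)1\{\tilde y=l\}]=\gamma w_l\,\mathbb E_{P_l}\psi+\tfrac{1-\gamma}K\,\mathbb E\psi.$$

The weights, means and covariances of all classes can thus be computed from moments of degree at most two.

**Noise from a source model:** Now let $\tilde y=f(x)$. A point of class $i$ outside $\{f=i\}$ is mislabeled with probability one, so the noise is unbounded. We show that this can make the same confusion matrix useless.

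An *SQ learner with tolerance $\vartheta$* (Kearns, 1998) adaptively chooses functions $\psi(x,\tilde y)\in[-1,1]$ and receives their expectations up to an adversarial error $\vartheta$. It then outputs a classifier. It has no other access to $f$.

**Theorem 3.1.** *For every $K\ge2$ and $\sigma\in(0,\frac12]$, there is $\gamma>0$ and, in every dimension, a family of target distributions and deterministic source models with the following properties.*

1. *The classes share a covariance, have weights at least $e^{-3K}$, and are at Mahalanobis distances $\Theta_K(1/\sigma)$. The confusion matrix is (3).*
2. *Suppose that $d\ge d_0(K)$ and $\sigma\ge d^{-1/8}$. For every SQ learner that makes at most $e^{\sqrt d/5}$ queries of tolerance $d^{-K/8}$, there is a member of the family on which its error is at least $1/4$ with probability at least $0.9$. This holds even after the best renaming of its output labels.*

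The proof is in Appendix A. The Bayes error in these instances tends to zero with $\sigma$. The theorem covers gradient methods with any bounded-gradient loss and any stopping rule, provided that they start independently of $f$ and tolerate small errors in the population gradient.

## 4 Learning With the Source Model

We now allow the learner to draw unlabeled target samples and to evaluate $f$ at points of its choice. We count real arithmetic operations, samples and evaluations of $f$ at unit cost.

**Theorem 4.1.** *There is an absolute constant $c_0$ and, for every $K$, a constant $c_K$ and an algorithm with the following guarantee. Suppose that the target has weights at least $w$ and satisfies (1), and that $f$ is $\gamma$-informative. Given $w,\kappa,\Delta,\gamma$ and $\epsilon\in(0,\frac12]$, the algorithm runs in time*

$$d^{\,c_0}\Big(\frac{\kappa\log\Delta}{w\gamma\epsilon}\Big)^{c_K}.$$

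*With probability at least $0.9$, it returns weights $\hat w_j$ and Gaussians $\hat P_j$ such that $\sum_j\|\hat w_j\hat P_j-w_jP_j\|_{L^1}\le\epsilon$. Their plug-in classifier has error at most the Bayes error plus $\epsilon$.*

*If (2) is weakened to $\max_l|C_{il}-C_{jl}|\ge\gamma$ for all $i\ne j$, the same holds up to a renaming of the classes.*

For fixed $K$, $\sigma$ and $\epsilon$, this solves the instances of Theorem 3.1 in time $O(d^{c_0})$. Since $\Delta$ enters only through its logarithm, the exponent of $d$ also stays absolute when the class distances grow polynomially with $d$.

The idea is as follows. A random projection may separate the classes by only $d^{-1/2}$ or less, and resolving $K$ classes at that scale is what costs a growing power of $d$. We need a statistic that separates them by an amount that does not decay polynomially in $d$. If a smoothed version of $f$ distinguishes two classes, then its gradient or Hessian, somewhere between them, is such a statistic.

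There are two difficulties. First, $f$ is unconstrained away from the data, so smoothing may erase its advantage. We prove that whenever this happens, the sensitivity of $f$ exposes a direction along which the mixture can be split. Second, two covariances can differ substantially in Frobenius norm while nearly agreeing in every single direction. We handle this with a statistic that is partly linear and partly quadratic.

**Algorithm 1.** Start with the whole target distribution. To *split* means to divide the current distribution at a gap and restart on each part.

1. Whiten the data. If a quadratic statistic has much more variance than one class can explain, split along it.
2. Test whether $f$ agrees on pairs of perturbed samples, over a range of noise levels. This gives a low-dimensional subspace $U$.
3. If the within-class variance is tiny in some direction of $U$, split along that direction.
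4. Estimate gradients and Hessians of the smoothed $f$ at combinations of three samples, and take a random linear combination.
5. Use the resulting statistic to estimate the class parameters from unlabeled data. If they show a direction of tiny within-class variance, split along it. Otherwise return them.

Finally, $f$ is used to name the recovered classes. Step 4 uses a variance-preserving form of mixup (Zhang et al., 2018). The proof is in Appendices B and C.

## 5 Discussion on Learning From Pseudo-Labels Alone

The source models in Theorem 3.1 are weak. It is natural to ask how quickly the difficulty fades as the pseudo-labels improve. For separated classes with a shared covariance, the answer is governed by their precision.

**Theorem 5.1.** *For every $K$ and $w$ there is $A=A(K,w)$ with the following property. Let $\epsilon\in(0,\frac12]$. Suppose that the classes share a covariance, that their Mahalanobis distances are at least $A\log(d/\epsilon)$, and that*

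$$\Pr[y=j\mid f(x)=j]\ge\alpha,\qquad \Pr[y=j,\ f(x)=j]\ge w\qquad\text{for all }j.$$

*There is an algorithm that uses only samples of $(x,f(x))$, runs in time $A\,d^{O(\log(2/\alpha))}/\epsilon$, and with probability at least $0.9$ has error at most $\epsilon$ up to a renaming of the classes. The constant in the exponent is absolute.*

The proof is in Appendix D.

The exponent matches Theorem 3.1. For $\alpha\le e^{-6}$, take $K=\lfloor\frac13\log(1/\alpha)\rfloor$ and $\sigma=d^{-1/8}$ there. Under (3), label $j$ has precision at least $w_j\ge\alpha$. For large $d$, the other hypotheses above hold with $w=e^{-3K}/K$ and $\epsilon=1/5$. SQ learners with at most $e^{\sqrt d/5}$ queries therefore need tolerance $d^{-\Omega(\log(1/\alpha))}$.

## 6 Conclusion

For Gaussian classes with comparable covariances, the unbounded noise of any better-than-chance source model can be removed with a dimension exponent independent of the number of classes. SQ learners cannot do this from the pseudo-labels alone.

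These results concern complexity, and we do not propose Algorithm 1 for practical use. The exponent $c_K$ comes from the Nullstellensatz and we have not estimated it. The algorithm must be able to evaluate $f$ throughout the space in which the classes are Gaussian. Our lower bounds apply only to SQ learners.

## A Proofs for Theorem 3.1

Throughout the appendices, $Z$ is a standard Gaussian of the appropriate dimension and $\mathrm{He}_k$ is the monic Hermite polynomial. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

**Fact A.1.** *Functions $e^{az+bz^2}$ with distinct $(a,b)\in\mathbb C^2$ are linearly independent over $\mathbb C[z]$.*

To see this, divide a shortest relation by one of its exponentials and differentiate until that term disappears. The other polynomial coefficients remain nonzero, which gives a shorter relation.

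**The target.** Let $t_j$ and $w_j$ be the nodes and weights of the $K$-point Gauss quadrature for $\mathcal N(0,1)$. We use the classical facts

$$t_j^2\le4K,\qquad \frac1{w_j}=\sum_{k<K}\frac{\mathrm{He}_k(t_j)^2}{k!},\qquad \frac{\mathrm{He}_k(t)^2}{k!}\le1.2\,e^{t^2/2}.$$

They give $w_j\ge e^{-3K}$. They also give $w_j\le2/3$: for $K\ge3$ the first three terms sum to $(3+t_j^4)/2$, and for $K=2$ both weights are $1/2$.

Let $p_j$ be the density of $\mathcal N(\sqrt{1-\sigma^2}\,t_j,\sigma^2)$, and put $p=\sum_jw_jp_j$. Since $\int\mathrm{He}_k\,p_j=(1-\sigma^2)^{k/2}\mathrm{He}_k(t_j)$, we have $\int\mathrm{He}_k\,p=0$ for $1\le k<2K$. For a unit vector $v$, let $P_j^v$ have density $p_j$ along $v$ and an independent standard Gaussian on $v^\perp$.

**The source model.** The functions $p_1,\dots,p_K$ and $\mathrm{He}_k\,p$, for $1\le k<2K$, are linearly independent. Indeed, a relation has the form $\sum_j(a_j+w_jq)p_j=0$ with $q$ in the span of these $\mathrm{He}_k$. Fact A.1 makes $q$ constant, so $q=0$ and all $a_j=0$.

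Hence there are bounded functions $\psi_l$ with $\int\psi_lp_j=1\{l=j\}$ and $\int\psi_l\mathrm{He}_k\,p=0$. For small enough $\gamma\le1/2$, the functions

$$g_l=\frac1K+\gamma\Big(\psi_l-\frac1K\sum_{l'}\psi_{l'}\Big)$$

are nonnegative and sum to one. By the theorem of Dvoretzky et al. (1951), such a partition of unity can be replaced by a measurable partition with the same integrals against finitely many given integrable functions. We obtain $F:\mathbb R\to[K]$ with

$$\int_{F=l}p_j=\gamma1\{l=j\}+\frac{1-\gamma}K,\qquad \int_{F=l}\mathrm{He}_k\,p=0\quad(1\le k<2K).$$

The source model $f^v(x)=F(v^\top x)$ proves the first claim.

**The lower bound.** We use the correlation argument of Feldman et al. (2017). Suppose that vectors $R_v$ in a Hilbert space satisfy $\|R_v\|^2\le\chi$ and $|\langle R_v,R_{v'}\rangle|\le\beta\chi$ for $v\ne v'$. Then, for $\|\psi\|\le1$,

$$\#\{v:|\langle R_v,\psi\rangle|>\sqrt{2\beta\chi}\}\le1/\beta.\tag{4}$$

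Indeed, summing $n$ such vectors with suitable signs gives $2\beta\chi n^2\le n\chi+n^2\beta\chi$.

By a union bound, there are $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Let $v$ range over them.

Let $\pi_l=\int_{F=l}p\ge1/(2K)$, let $\varphi$ be the standard Gaussian density, and put $D_0=\mathcal N(0,I)\otimes\pi$. The law of $(x,f^v(x))$ has density $1+R_v$ with respect to $D_0$, where

$$1+R_v(x,l)=\frac{p\,1\{F=l\}}{\pi_l\,\varphi}(v^\top x).$$

A Gaussian integral gives $\int p_j^2/\varphi\le e^{4K}/\sigma$. Therefore $\|R_v\|^2\le\chi:=2Ke^{4K}d^{1/8}$. Each $R_v(\cdot,l)$ contains only Hermite degrees at least $2K$, so (4) applies with $\beta=d^{-K/2}$. For large $d$, we have $\sqrt{2\beta\chi}\le d^{-K/8}$.

Let the oracle answer with the expectation under $D_0$ whenever that answer is valid. Fix the learner's randomness. For all but $e^{\sqrt d/5}d^{K/2}$ vectors $v$, the learner receives only these answers and outputs the same classifier $h$.

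Now apply (4) to $dP_j^v/d\mathcal N(0,I)-1$, with $\beta=d^{-1/4}$. Apart from $K^2d^{1/4}$ further vectors, every $P_j^v(h=l)$ is within $\sqrt{2\chi}\,d^{-1/8}\le1/12$ of $\Pr[h(Z)=l]$. Under any renaming, the accuracy is then at most $\max_jw_j+1/12\le3/4$. The exceptional vectors form less than a tenth of the family for large $d$. Averaging over $v$ completes the proof. ∎

## B Tools for Gaussian Mixtures

**Conventions.** Let $\Lambda\ge2$ be a logarithmic factor, fixed in Appendix C.4, and put

$$Q=\frac{\Lambda\kappa\log\Delta}{w\gamma\epsilon}.$$

A quantity is *moderate* if it is at most $Q^{O_K(1)}$, and *noticeable* if it is at least $Q^{-O_K(1)}$. A procedure is *efficient* if it costs $d^{O(1)}Q^{O_K(1)}$, with an absolute exponent of $d$. All these bounds depend only on the inputs, so the algorithm may use them.

Each step uses fresh samples and is allowed a prescribed noticeable probability of failure. By Chebyshev's inequality, the mean of a random vector with second moment $d^{O(1)}Q^{O_K(1)}$ can be estimated efficiently to any noticeable accuracy.

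A *submixture* is the target conditioned on $y$ lying in a given set of classes. We again write $w_j\ge w$ for its weights, and $\bar\Sigma=\sum_jw_j\Sigma_j$ for its within-class covariance. Conditions (1) and (2) pass to submixtures. They are also preserved by affine changes of coordinates, when $f$ is transformed accordingly.

A submixture is *normalized* if $\|\mathbb Ex\|\le1$ and $\|\mathrm{Cov}(x)-I\|_F\le1/2$. Empirical whitening achieves this efficiently, because $\mathbb E\|x\|^4\le(d/w)^{O(1)}$ in exactly whitened coordinates. In a normalized submixture,

$$\|\mu_j\|\le\frac3{\sqrt w},\qquad \lambda I\preceq\Sigma_j\preceq\frac{3}{2w}I,\qquad \lambda:=\frac1{2(\kappa+\Delta^2)}.\tag{5}$$

The upper bounds follow from the law of total variance. The lower bound follows from $\mathrm{Cov}(x)\preceq(\kappa+\Delta^2)\Sigma_j$. The number $1/\lambda$ need not be moderate, but $L=\log(1/\lambda)$ is.

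**Lemma B.1 (Splitting).** *Let $T$ be a known polynomial of degree at most two. Suppose that its variance is at most $s^2$ within each class and at least $(13K\Lambda s)^2$ in the submixture. Then we can efficiently find a threshold with class means of $T$ on both sides, such that each class crosses it with probability at most $e^{-\Lambda}$. There is an additional failure probability of $e^{-\Lambda}$ per sample.*

*Proof.* Put $r=3\Lambda s$. Gaussian hypercontractivity bounds the centered $L^\Lambda$ norm of $T$ within a class by $\Lambda s$. Thus $T$ is within $r$ of its class mean except with probability $e^{-\Lambda}$.

The class means have variance at least $(4Kr)^2$, so two consecutive ones are at least $8r$ apart. Draw enough samples that every class appears. The widest gap between the sampled values has length at least $6r$. Its midpoint is at least $2r$ from every class mean, and has class means on both sides. ∎

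We use this lemma in two ways, both for normalized submixtures.

First, put $\tau=1/(6\kappa(13K\Lambda)^2)$, and call a unit vector $u$ *thin* if $u^\top\bar\Sigma u\le3\tau$. Since $\Sigma_j\preceq\kappa\bar\Sigma$, the lemma applies to $u^\top x$ for every thin $u$.

Second, let $M$ be symmetric with $\|M\|_F=1$. By (5), $x^\top Mx$ has variance at most $(8/w)^2$ within each class. Estimate the covariance operator of $xx^\top$ to within $1$. If its top eigenvalue is at least $(104K\Lambda/w)^2+1$, split using its top eigenvector. Otherwise $x^\top Mx$ has moderate variance for every such $M$, so $\|\mathbb E_{P_j}xx^\top-\mathbb Exx^\top\|_F$ is moderate. In that case, there is a moderate $B\ge1$ with

$$\|\mu_j\|,\quad\|\Sigma_j\|,\quad\|\Sigma_j-I\|_F\ \le\ B\qquad\text{for all }j.\tag{6}$$

**Lemma B.2.** *There is an integer $m=m(K)$ with the following property. Let $n\le2K$ and*

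$$F(z)=\sum_{i=1}^n(c_{i0}+c_{i1}z+c_{i2}z^2)\,e^{a_iz+b_iz^2},$$

*where the parameters are complex numbers of modulus at most $\Xi$, with $\Xi\ge2$. Suppose that the Taylor coefficients $F_0,\dots,F_m$ have modulus at most $\xi\le1$. Then, for every $j$,*

$$|c_{j0}|\prod_{i\ne j}\max\{|a_i-a_j|,|b_i-b_j|\}\le\Xi^m\xi^{1/m},\qquad \Big|\sum_ic_{i0}b_i\Big|\le\Xi^m\xi^{1/m}.$$

*Proof.* Each $F_k$ is a polynomial in the parameters. Consider the polynomial $\sum_ic_{i0}b_i$ and the polynomials $c_{j0}\prod_{i\ne j}e_i$, where $e_i\in\{a_i-a_j,b_i-b_j\}$. By Fact A.1, each such polynomial $g$ vanishes wherever all the $F_k$ vanish. The Nullstellensatz gives an identity $g^N=\sum_kG_kF_k$ with finitely many polynomial multipliers $G_k$. There are finitely many choices of $n$ and $g$, so one sufficiently large $m$ gives all the stated bounds. ∎

**Lemma B.3.** *For a normalized submixture and a given subspace of moderate dimension, the quadratic form of $\bar\Sigma$ on that subspace can be estimated efficiently to any noticeable accuracy.*

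*Proof.* By polarization, it suffices to treat one unit vector $u$. We have

$$\mathbb Ee^{zu^\top x}=\sum_jw_je^{a_jz+b_jz^2},\qquad a_j=u^\top\mu_j,\quad b_j=\tfrac12u^\top\Sigma_ju.$$

Estimate the first $m$ moments of $u^\top x$. Search a grid, in a box of moderate size, for $K$ triples $(\hat w_j,\hat a_j,\hat b_j)$ that match them to a small noticeable accuracy. Zero weights are allowed, so rounding the true parameters gives a match. Apply the second bound of Lemma B.2 to the difference of the two series. For any match, $2\sum_j\hat w_j\hat b_j$ approximates $u^\top\bar\Sigma u$. ∎

## C Proofs for Theorem 4.1

In Appendices C.1–C.3, the submixture is normalized and satisfies (6). We use only the weaker form of (2) until the classes are named.

### C.1 Smoothing the source model

Let $f_l=1\{f=l\}$ and $s_t=\sqrt{1-e^{-2t}}$. The Ornstein–Uhlenbeck operator is $\mathsf S_t\psi(x)=\mathbb E\psi(e^{-t}x+s_tZ)$. Gaussian integration by parts gives

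$$\nabla\mathsf S_t\psi(x)=\frac{e^{-t}}{s_t}\mathbb E[Z\psi(e^{-t}x+s_tZ)],\qquad \nabla^2\mathsf S_t\psi(x)=\frac{e^{-2t}}{s_t^2}\mathbb E[(ZZ^\top-I)\psi(e^{-t}x+s_tZ)].\tag{7}$$

Since $e^{-2t}/s_t^2\le1/(2t)$, Bessel's inequality gives

$$\|\nabla\mathsf S_t\psi\|\le t^{-1/2}(\mathsf S_t\psi^2)^{1/2},\qquad \|\nabla^2\mathsf S_t\psi\|_F\le t^{-1}(\mathsf S_t\psi^2)^{1/2}.\tag{8}$$

**Lemma C.1.** *There is a noticeable $t_0\le1$ and an efficiently computable subspace $U$ of moderate dimension with the following property. If $u^\top\bar\Sigma u\ge\tau\|u\|^2$ for all $u\in U$, then*

$$|\mathbb E_{P_i}\mathsf S_{2t_0}f_l-C_{il}|\le\gamma/4$$

*for every class $i$ of the submixture and every label $l$.*

*Proof.* **The subspace.** Let $t_0$ and $\eta$ be noticeable numbers, chosen below. Define

$$b_{l,t}(x)=\mathbb E[Zf_l(e^{-t}x+s_tZ)],\qquad \Gamma_t=\sum_l\mathbb E\,\mathsf S_t(b_{l,t}b_{l,t}^\top)(x),\qquad \Gamma=\frac1L\int_{\lambda t_0}^{t_0}\Gamma_t\,\frac{dt}t.$$

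Bessel's inequality gives $\operatorname{tr}\Gamma\le1$.

To estimate $\Gamma$, draw $t$ log-uniformly from $[\lambda t_0,t_0]$. Draw $x$ from the submixture and put $x'=e^{-t}x+s_tZ$. With independent standard Gaussians $Z'$ and $Z''$, the matrix

$$1\{f(e^{-t}x'+s_tZ')=f(e^{-t}x'+s_tZ'')\}\,Z'Z''^\top$$

has mean $\Gamma$ and second moment at most $d^2$. Compute a symmetric estimate with error at most $\eta^2/4$. Let $U$ be spanned by its eigenvectors with eigenvalues above $\eta^2/2$. Then $\dim U\le4/\eta^2$, and $\Gamma\preceq\eta^2I$ as a quadratic form on $U^\perp$.

**The effect of smoothing.** Fix $i$ and $l$. Write $\Sigma=\Sigma_i$, $g_t=\mathsf S_tf_l$, $\phi(t)=\mathbb E_{P_i}g_t$ and $H_t=\mathbb E_{P_i}\nabla^2g_t$. Since $\Sigma\succ0$, the function $\phi$ is continuous at zero, with $\phi(0)=C_{il}$. The equation $\partial_tg_t=\operatorname{tr}\nabla^2g_t-x^\top\nabla g_t$ and integration by parts under $P_i$ give

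$$\phi'(t)=\langle I-\Sigma,H_t\rangle-\mu_i^\top\mathbb E_{P_i}\nabla g_t.\tag{9}$$

By (8), the last term is at most $B/\sqrt t$ in absolute value. Integration by parts also gives

$$\|\Sigma^{1/2}H_t\Sigma^{1/2}\|_F=\big\|\mathbb E[(ZZ^\top-I)g_t(\mu_i+\Sigma^{1/2}Z)]\big\|_F\le\sqrt2.\tag{10}$$

Expand the first term of (9) in an eigenbasis of $\Sigma$. By (6), (10) and Cauchy–Schwarz, the eigenvalues of size at least $1/2$ contribute at most $3B$. There are at most $4B^2$ other eigenvectors $v$, and each contributes at most $|v^\top H_tv|$.

**The small eigenvalues.** Fix such a unit vector $v$, and put $\tau'=\tau/\kappa$. By hypothesis, $\Sigma\succeq\tau'I$ as a quadratic form on $U$. We can therefore write

$$v=\Sigma u+v',\qquad u\in U,\quad v'\perp U.$$

Since $u^\top\Sigma u=u^\top v\le\|u\|$, we get $u^\top\Sigma u\le1/\tau'$. It follows that $\|v\pm\Sigma u\|\le2\sqrt{B/\tau'}$. By (10),

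$$|v^\top H_tv|=\big|(\Sigma u)^\top H_t\Sigma u+(v+\Sigma u)^\top H_tv'\big|\le\frac{\sqrt2}{\tau'}+2\sqrt{B/\tau'}\,\|H_tv'\|.\tag{11}$$

Next, $(\nabla^2g_{2t})v'=e^{-t}\nabla\mathsf S_t(v'^\top\nabla g_t)$. Using (7), (8) and $w_i\ge w$, we obtain

$$\|H_{2t}v'\|\le t^{-1}\big(v'^\top\Gamma_tv'/w\big)^{1/2}.$$

Jensen's inequality now gives

$$\int_{2\lambda t_0}^{2t_0}\|H_tv'\|\,dt\le\frac{2L\eta\|v'\|}{\sqrt w}.\tag{12}$$

For $t\le2\lambda t_0$, we instead use $|v^\top H_tv|\le\sqrt2/\lambda$, which follows from (5) and (10). Together with (11) and (12), this yields

$$\int_0^{2t_0}|v^\top H_tv|\,dt\le\frac1{\tau'}\Big(6t_0+\frac{8BL\eta}{\sqrt w}\Big).$$

Integrating (9), we conclude that

$$|\phi(2t_0)-\phi(0)|\le3B\sqrt{t_0}+6Bt_0+\frac{4B^2}{\tau'}\Big(6t_0+\frac{8BL\eta}{\sqrt w}\Big).$$

Noticeable choices of $t_0$ and $\eta$ make this at most $\gamma/4$. ∎

### C.2 Finding a statistic that separates the classes

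**Lemma C.2.** *Suppose that the conclusion of Lemma C.1 holds. Then we can efficiently find a vector $u$ and a symmetric matrix $M$, with $\|u\|,\|M\|_F\le1$, such that*

$$|u^\top(\mu_i-\mu_j)|+|\langle M,\Sigma_i-\Sigma_j\rangle|\ge\delta\qquad\text{for all }i\ne j,\tag{13}$$

*where $\delta$ is noticeable.*

*Proof.* Draw $s$ uniformly from $[0,1]$ and put $s_\pm=\frac12\big(1-s\pm\sqrt{(1-s)(1+3s)}\big)$. Then $s_++s_-=1-s$ and $s_+^2+s_-^2=1-s^2$. From three independent samples, form

$$\bar x=sx_1+s_+x_2+s_-x_3.$$

Fix $i\ne j$. With probability at least $w^3$, the three samples have classes $(i,j,j)$. Given this event and $s$, the point $\bar x$ has law

$$N_s=\mathcal N\big(\mu_j+s(\mu_i-\mu_j),\ \Sigma_j+s^2(\Sigma_i-\Sigma_j)\big).$$

For some label $l$, the function $g=\mathsf S_{2t_0}f_l$ satisfies $|\mathbb E_{N_1}g-\mathbb E_{N_0}g|\ge\gamma/2$. Moreover,

$$\frac d{ds}\mathbb E_{N_s}g=\mathbb E_{N_s}\big[\nabla g^\top(\mu_i-\mu_j)+s\langle\nabla^2g,\Sigma_i-\Sigma_j\rangle\big].$$

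Hence the random variable

$$Y=|\nabla g(\bar x)^\top(\mu_i-\mu_j)|+|\langle\nabla^2g(\bar x),\Sigma_i-\Sigma_j\rangle|$$

has mean at least $w^3\gamma/2$. It is always moderate, by (6) and (8). So $Y\ge w^3\gamma/4$ with noticeable probability.

Draw a moderate number of points $\bar x$, so that this event occurs for every pair of classes. At each point and for each label, estimate the gradient and Hessian by (7) to a small noticeable accuracy. Let $(u,M)$ be a linear combination of these estimates with independent standard Gaussian coefficients.

For each pair, one of the two inner products in (13) is a centered Gaussian with noticeable standard deviation. With the prescribed probability, it is therefore noticeable for all pairs, while $\|u\|$ and $\|M\|_F$ are moderate. Rescaling proves the lemma. ∎

### C.3 Recovering the classes from the statistic

**Lemma C.3.** *Given $u$ and $M$ as in Lemma C.2, we can efficiently determine the number of classes and estimate all $(w_j,\mu_j,\Sigma_j)$, up to order, to any noticeable accuracy in Euclidean and Frobenius norm.*

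*Proof.* Let $\rho\in(0,1)$ be chosen at the end. In this proof, moderate and noticeable bounds do not depend on $\rho$. We write $F\approx G$ when the Taylor coefficients in $z$, up to the order $m$ of Lemma B.2, differ in Euclidean or Frobenius norm by at most a moderate multiple of $\rho$.

**The statistic.** Let $M_0$ be the part of $M$ with eigenvalues in $[-\rho,\rho]$. Let $W$ be spanned by $u$ and the remaining eigenvectors, and let $\Pi$ be the projection onto $W$. Then $\dim W\le\rho^{-2}+1$. Also $\|M_0\Pi\|_F\le\rho$, because $M_0\Pi$ has rank at most one.

Draw $X=(X_1+\mathrm iX_2)/\sqrt2$, where $X_1$ and $X_2$ are independent standard Gaussians on $W$. Transposes below do not conjugate. For a real vector $v$ and a real symmetric matrix $S$,

$$\mathbb E|X^\top v|^2=\|\Pi v\|^2,\qquad\mathbb E\|SX\|^2=\|S\Pi\|_F^2,\qquad\mathbb E|X^\top SX|^2=2\|\Pi S\Pi\|_F^2.\tag{14}$$

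We apply Markov's inequality to $O_K(1)$ such quantities and assume that all the resulting bounds hold. Define

$$T(x)=X^\top x+x^\top M_0x-\operatorname{tr}M_0,\qquad \Phi_z(x)=\exp\big(zT(x)-\tfrac12z^2X^\top X\big),$$

$$\Psi_z(x)=\Phi_z(x)\,\Big(1,\ \ x-zX,\ \ (x-zX)(x-zX)^\top-I-2zM_0\Big).$$

By (6) and hypercontractivity, the moments of $T$ of order $O_K(1)$ are at most $(Q/\rho)^{O_K(1)}$. The other factor of $\Psi_z$ is only quadratic in $x$. The Taylor coefficients of $\Psi_z(x)$ up to order $m$ thus have second moments $d^{O(1)}(Q/\rho)^{O_K(1)}$. We estimate their expectations to within $\rho$.

**Its expectation.** Fix a class with parameters $(\mu,\Sigma)=(\mu_j,\Sigma_j)$. Put

$$\Sigma(z)=\sum_{r\ge0}(2z)^r\,\Sigma(M_0\Sigma)^r,\qquad X'=X+2M_0\mu,\qquad \nu(z)=\mu+z\Sigma(z)X'-zX.$$

Completing the square gives, for small $|z|$,

$$\mathbb E_{P_j}\Psi_z=\mathbb E_{P_j}\Phi_z\cdot\big(1,\ \nu,\ \nu\nu^\top+\Sigma(z)-I-2zM_0\big),$$

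$$\begin{aligned}\log\mathbb E_{P_j}\Phi_z={}&z\big(X^\top\mu+\mu^\top M_0\mu+\langle\Sigma-I,M_0\rangle\big)+\sum_{r\ge2}\frac{(2z)^r}{2r}\operatorname{tr}\big((\Sigma M_0)^r\big)\\&+\frac{z^2}2\big(X'^\top\Sigma(z)X'-X^\top X\big).\end{aligned}$$

We have $\|(\Sigma-I)M_0\|_F\le B\rho$, $\|M_0\mu\|\le B\rho$ and $\|M_0^r\|_F\le\rho^{r-1}$. Expanding each $\Sigma$ as $I+(\Sigma-I)$ gives

$$\Sigma(z)\approx\Sigma+2zM_0,\qquad \sum_{r\ge2}\frac{(2z)^r}{2r}\operatorname{tr}\big((\Sigma M_0)^r\big)\approx z^2\|M_0\|_F^2.$$

Since $\|M_0\Pi\|_F\le\rho$, (14) gives

$$\nu(z)\approx\mu+z(\Sigma-I)X,\qquad X'^\top\Sigma(z)X'\approx X^\top\Sigma X.$$

It also shows that $X^\top\mu$, $(\Sigma-I)X$ and $X^\top(\Sigma-I)X$ have moderate norms. Summing over the classes, we obtain

$$\mathbb E\Psi_z\approx\sum_j(c_{j0}+c_{j1}z+c_{j2}z^2)\,e^{a_jz+b_jz^2},\tag{15}$$

where all parameters have moderate norms and

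$$a_j=X^\top\mu_j+\langle\Sigma_j-I,M_0\rangle,\qquad b_j=\tfrac12X^\top(\Sigma_j-I)X+\|M_0\|_F^2,$$

$$c_{j0}=w_j\big(1,\ \mu_j,\ \mu_j\mu_j^\top+\Sigma_j-I\big).$$

**The exponents are distinct.** For $i\ne j$, let $Y=|a_i-a_j|^2+|b_i-b_j|^2$. By (13) and (14),

$$\mathbb EY=\|\Pi(\mu_i-\mu_j)\|^2+\langle\Sigma_i-\Sigma_j,M_0\rangle^2+\tfrac12\|\Pi(\Sigma_i-\Sigma_j)\Pi\|_F^2\ge\delta^2/6.$$

A nonnegative polynomial of degree at most four in independent Gaussians, with positive mean, satisfies $\Pr[Y\le\beta\,\mathbb EY]=O(\beta^{1/4})$ (Carbery & Wright, 2001). So the points $(a_j,b_j)$ are separated in the maximum norm by a noticeable $\delta'\le1$.

**Fitting.** Let $\mathcal V$ be spanned by the $m+1$ estimated coefficients and the vector $(1,0,0)$. Search a $\rho$-grid of moderate radius for a series of the form (15), with at most $K$ terms, such that:

- all $\hat c_{jr}$ lie in $\mathcal V$, and the first coordinate of each $\hat c_{j0}$ has modulus at least $w/2$;
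- the points $(\hat a_j,\hat b_j)$ are $\delta'/2$-separated;
- the series matches the estimated coefficients in the sense of $\approx$.

There are $O_K(1)$ parameters to search over. A solution exists: project the true $c_{jr}$ orthogonally onto $\mathcal V$ and round all parameters.

We show that every solution is accurate. Apply the first bound of Lemma B.2 to the first coordinate of the difference between the fitted and true series. Each exponent pair, from either series, is within $\rho_1=Q^{O_K(1)}\rho^{1/(2Km)}$ of another pair. When $\rho_1<\delta'/8$, this matches the fitted pairs bijectively with the true pairs.

Replace each fitted pair by its true partner. This changes the Taylor coefficients by a moderate multiple of $\rho_1$. Apply Lemma B.2 again, now to every unit linear functional of the difference. It gives

$$\|\hat c_{j0}-c_{j0}\|\le Q^{O_K(1)}\rho_1^{1/m}.$$

A sufficiently small noticeable $\rho$ gives any required noticeable accuracy. We read the parameters from the real parts of the $\hat c_{j0}$ and symmetrize the covariance estimates. ∎

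### C.4 Completing the proof

First suppose that exact samples from each submixture are available. We make Algorithm 1 precise.

Normalize the submixture, and either split it or establish (6), as in Appendix B. Compute $U$ by Lemma C.1, and estimate $\bar\Sigma$ on $U$ to within $\tau$ by Lemma B.3. If the estimate has an eigenvalue at most $2\tau$, its eigenvector is thin and we split. Otherwise the hypothesis of Lemma C.1 holds, so Lemmas C.2 and C.3 estimate all class parameters.

These estimates give $\bar\Sigma$ on the whole space to within $\tau$. Again, we split if there is an estimated eigenvalue at most $2\tau$. Otherwise $\Sigma_j\succeq(\tau/\kappa)I$ for every class. Pinsker's inequality then bounds the total variation error of each estimated Gaussian by

$$O(\kappa/\tau)\,\big(\|\hat\mu_j-\mu_j\|+\|\hat\Sigma_j-\Sigma_j\|_F\big).$$

Every split divides the classes into two nonempty sets, so there are fewer than $2K$ calls. Estimate the probabilities of the final parts by sampling. We can thus make all weight errors and total variation errors at most $\epsilon\gamma/(8K)$.

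Under (2), estimate $\hat P_i(f=j)$ to within $\gamma/8$ by evaluating $f$ on synthetic samples. Give the name $j$ to the component with the largest estimate. The margin $\gamma$ makes every name correct.

The $L^1$ bound in the theorem follows. Pointwise, the loss from maximizing the estimated weighted densities is at most the sum of their errors. The same bound therefore applies to the excess risk.

**Simulating the submixtures.** We send each target sample through the thresholds found so far, and keep it if it reaches the current part. By Lemma B.1, a sample leaves the path of its own class with probability at most $Ke^{-\Lambda}$. If this never happens, the run coincides with the idealized run above.

Rejection costs a factor $O(1/w)$, so the total number of samples can be capped at $n=d^{O(1)}Q^{O_K(1)}$. Put

$$Q_0=\frac{\kappa\log\Delta}{w\gamma\epsilon},\qquad \Lambda=A_K\log(dQ_0).$$

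For large enough $A_K$, we have $(K+1)ne^{-\Lambda}\le0.01$. Choose the other failure probabilities to sum to at most $0.09$.

Finally, $(\log(dQ_0))^k\le k!\,dQ_0$ for every integer $k\ge1$. The powers of $\Lambda$ therefore add at most one to the exponent of $d$, and the total cost is $d^{c_0}Q_0^{c_K}$. ∎

## D Proofs for Theorem 5.1

Here constants and exponents of $\Lambda$ may depend on $K$ and $w$. We may assume $\alpha\ge w$. Lemmas B.1–B.3 do not use $\Delta$ or $\gamma$, so we apply them with $\kappa=1$ and $Q=\Lambda/w$. Take $\Lambda$ to be a large constant times $\log(d/\epsilon)$.

Conditioning on a submixture preserves both hypotheses on $f$ for the classes that it contains. Consider a normalized submixture with at least two classes and shared covariance $\Sigma\preceq\frac32I$. Let $v$ be a unit eigenvector for its smallest eigenvalue $\lambda_0$. The separation assumption and the bound on the means in (5) give

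$$\lambda_0\le\frac{36}{wA^2\log^2(d/\epsilon)}.\tag{16}$$

We show how to find a thin direction. Put $r=\lceil\log_2(4/\alpha)\rceil$ and $k_0=200r$.

**A low-order moment detects $v$.** Write $T=v^\top x$. We claim that there is a constant $\beta>0$ such that

$$|\mathbb E[f_l(x)\mathrm{He}_k(T)]|\ge\beta\quad\text{for some label }l\text{ and some }1\le k\le k_0.\tag{17}$$

Suppose that (17) fails for a sufficiently small $\beta$. With $\pi_l=\mathbb Ef_l$, expanding powers in Hermite polynomials gives

$$|\mathbb E[f_lT^{2k}]-\pi_l(2k-1)!!|\le w/2\qquad(2k\le k_0).\tag{18}$$

For a class $j$ of the submixture, let $\theta_j=v^\top\mu_j$ and $q_j=\Pr[y=j,f=j]\ge\max\{w,\alpha\pi_j\}$. By (16), we may assume $\lambda_0\le\min\{w/2,1/200\}$. Chebyshev's inequality and (18) give

$$\tfrac12q_j(|\theta_j|-1)_+^{2r}\le\mathbb E[f_jT^{2r}]\le2\pi_j(2r)^r.$$

Hence $|\theta_j|\le1+2\sqrt r\le3\sqrt r$. For $k=100r$, Minkowski's inequality now gives $\mathbb ET^{2k}\le(16r)^k$. Summing (18) over the labels instead gives $\mathbb ET^{2k}\ge\frac12(k/e)^k$. These bounds contradict each other, which proves (17).

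**A starting vector.** Let $\mathbf H_k(x)$ be the symmetric tensor with $\langle\mathbf H_k(x),u^{\otimes k}\rangle=\mathrm{He}_k(u^\top x)$ for all unit $u$. For $x=\mu_j+\Sigma^{1/2}Z$, its generating function factors as

$$e^{\zeta^\top x-\|\zeta\|^2/2}=e^{\zeta^\top\mu_j}\,e^{\zeta^\top(\Sigma-I)\zeta/2}\,e^{\zeta^\top\Sigma^{1/2}Z-\zeta^\top\Sigma\zeta/2}.$$

Thus $\mathbf H_k(x)$ is a combination, with coefficients depending only on $k$, of symmetrized tensors

$$\mu_j^{\otimes a}\otimes(\Sigma-I)^{\otimes b}\otimes(\Sigma^{1/2})^{\otimes c}\mathbf H_c(Z).$$

The between-class covariance has rank less than $K$, so $\|\Sigma-I\|_F=O(1)$. Hermite orthogonality then gives $\mathbb E\langle G,\mathbf H_k(x)\rangle^2=O(1)$ for every tensor $G$ of unit Frobenius norm and every $k\le k_0$.

It follows that the tensors $\mathbb E[f_l\mathbf H_k]$ have constant Frobenius norm. They can be estimated to within $\beta/2$ from $O(d^{k_0})$ samples. Flatten each estimate into a matrix with $d$ rows, and collect its left singular vectors with singular value at least $\beta/4$. This list has constant size.

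By (17), one flattened estimate $G$ satisfies $\|G^\top v\|\ge\beta/2$. The discarded singular values contribute at most $\beta^2/16$ to $\|G^\top v\|^2$. So some listed vector $u_0$ has $|u_0^\top v|\ge\delta$, for a constant $\delta>0$.

**Multiplying by $\Sigma$.** We next estimate $\Sigma u$, for any unit $u$, to accuracy $O(\eta)$ at cost $d^{O(1)}\eta^{-O(1)}$. Let $\theta=u^\top\mu_y$, which takes at most $K$ values. Let $p_0=1,p_1,\dots$ be its monic orthogonal polynomials, ending with the one that vanishes on its support.

Take the first $k$ with $\|p_k\|\le\eta\|p_{k-1}\|$ in $L^2(\theta)$, and put

$$q=\frac{p_kp_{k-1}}{k\|p_{k-1}\|^2}.$$

Orthogonality gives $\mathbb Eq'(\theta)=1$, and Cauchy–Schwarz gives $\mathbb E|q(\theta)|\le\eta$. The roots of $q$ lie in the convex hull of the support, and $\|p_{k-1}\|\ge\eta^{k-1}$. So its coefficients are $O(\eta^{-2K})$.

Let $h$ be the polynomial with $\mathbb Eh(t+\sqrt{u^\top\Sigma u}\,Z)=q(t)$. Its coefficients obey the same bound. Integration by parts, as in Blanchard et al. (2006), gives

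$$\mathbb E[x\,h(u^\top x)]=\mathbb E[\mu_yq(\theta)]+\Sigma u\,\mathbb Eq'(\theta)=\Sigma u+O(\eta).$$

Estimate the vectors $\mathbb E[x(u^\top x)^a]$, for $0\le a<2K$, to accuracy $\eta^{2K+1}$. Their span together with $u$ contains $\Sigma u$ up to distance $O(\eta)$. Lemma B.3 estimates the quadratic form of $\Sigma$ on this span, and hence the projection of $\Sigma u$ onto it.

**Finding a thin direction.** Put $N=\lceil8/(\delta^2\tau)\rceil=O(\Lambda^2)$ and $u_N=(I-\Sigma/2)^Nu_0$. For large $A$, (16) gives $\lambda_0\le1/N$. Therefore

$$\|u_N\|\ge\delta/2,\qquad u_N^\top\Sigma u_N\le\max_{s\ge0}se^{-Ns}\le1/N.$$

The Rayleigh quotient of $u_N$ is at most $\tau/2$. Since $I-\Sigma/2$ is a contraction, errors in the $N$ multiplications add. Taking $\eta$ to be a small multiple of $\delta\tau/N$ keeps the quotient at most $\tau$.

Run this iteration from every listed vector. Estimate each final Rayleigh quotient to within $\tau$ by Lemma B.3, and split if an estimate is at most $2\tau$. Every submixture with at least two classes is split. A single class is never split, because its normalized covariance is at least $I/2$.

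The resulting tree has one class per leaf and error at most $Ke^{-\Lambda}\le\epsilon$. We simulate the submixtures as in Appendix C.4. The total cost is a constant times $d^{O(k_0)}\Lambda^{O(1)}$, which is at most $A\,d^{O(\log(2/\alpha))}/\epsilon$. ∎
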